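\documentclass[draftcls,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Card}{Card}

\begin{document}
\title{A necessary and sufficient condition for monotone solution paths in analysis $\ell_1$ regularization, and a sharp bound on the redundancy it allows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Least squares with the penalty $\lambda\|Dx\|_1$ has a monotone solution path if the number of nonzero entries of $Dx$ never drops as $\lambda$ decreases. Duan \emph{et al.} showed that diagonal dominance of a Gram matrix guarantees this for all data when $D$ has independent rows. Many useful analysis operators, however, have far more rows than columns. We give a necessary and sufficient condition that applies to every $D$, and we determine how much redundancy it allows. For $n$ unknowns and coherence at most $\mu$, the largest possible number of rows is $\Theta(n)$ if $\mu<1/2$, and $n^2+O(n\sqrt{\log n})$ if $1/2\le\mu<1$. Without monotonicity it is exponential in $n$. The bounds hold for arbitrary row weights, and the penalty on all pairwise sums and differences attains the leading term $n^2$. We also prove that pairwise penalties are the only source of large redundancy: apart from $O(n\sqrt{\log n})$ exceptions, every row is close to a combination of two vectors from a single nearly orthonormal family. For total variation on a weighted graph, the condition reduces to one inequality per edge.
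\end{abstract}

\section{Introduction}
Sparsity priors in signal processing are often imposed on a linear transform of the signal \cite{Elad07}. Given an observation $y$, a matrix $A$ with $n$ independent columns and an analysis operator $D\in\R^{m\times n}$, one solves
\begin{equation}\label{prob}
x^*(\lambda)=\arg\min_{x\in\R^n}\Big\{\tfrac12\|y-Ax\|^2+\lambda\|Dx\|_1\Big\}.
\end{equation}
This is the generalized LASSO \cite{TT11}. The LASSO is the case $D=I$, and total variation (TV) regularization is the case where $D$ takes differences along the edges of a graph. The ratio $m/n$ is the \textbf{redundancy} of $D$.

The \textbf{solution path} $\lambda\mapsto x^*(\lambda)$ is continuous and piecewise linear. Homotopy methods \cite{Osborne00,Efron04,TT11} follow it by updating the active set $\cI(\lambda)=\{i:(Dx^*(\lambda))_i\ne0\}$. An index may enter and leave many times, and the path can have exponentially many pieces \cite{Mairal12}. If indices only enter as $\lambda$ decreases, there are at most $n+1$ pieces and the selected models form a hierarchy.

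Duan \emph{et al.} \cite{Duan11} looked for a guarantee of this behavior that does not involve the unknown signal, in contrast with the sparsity condition of Donoho and Tsaig \cite{Donoho08}. For $D=I$ they proved that diagonal dominance (DD) of $(A^TA)^{-1}$ suffices. For $A=I$ and $D$ of full row rank, they proved that DD of $DD^T$ suffices. The latter condition also appears in \cite{TT11} and in the theory of nonlinear spectral decompositions \cite{Burger16,Bungert21}.

Diagonal dominance does not explain the redundant case. TV on a two-dimensional grid, with $m\approx2n$, is not monotone \cite{Hoefling10,Kirisits19}. TV on the complete graph, with $m=n(n-1)/2$, is monotone \cite{Hocking11}, although its Gram matrix is very far from DD. This raises three questions. Which operators are monotone for all data? How redundant can they be? Are there highly redundant examples that do not resemble the complete graph?

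Theorem~\ref{thm:crit} answers the first question. Our main results, Theorems~\ref{thm:main} and~\ref{thm:struct}, answer the other two for operators whose coherence is bounded away from one. The maximal number of rows jumps from $\Theta(n)$ to $(1+o(1))n^2$ at coherence exactly $1/2$. Beyond $O(n\sqrt{\log n})$ rows, every monotone operator is approximately pairwise. To our knowledge, no subexponential upper bound on $m$ was known.

The rest of the paper is arranged as follows. Sec.~\ref{sec:crit} gives the exact condition and Sec.~\ref{sec:red} proves the main results. Sec.~\ref{sec:conn} relates them to earlier conditions. Sec.~\ref{sec:tv} treats TV on graphs, and Sec.~\ref{sec:concl} concludes.

\section{Necessary and sufficient condition}\label{sec:crit}
We assume that the rows of $D$ are nonzero and pairwise nonparallel. Parallel rows can be merged without changing the penalty.

\begin{definition}
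The pair $(A,D)$ is \textbf{monotone} if, for every $y$, $\Card\cI(\lambda)$ is a nonincreasing function of $\lambda>0$. Its Gram matrix is $G=(g_{ij})=D(A^TA)^{-1}D^T$, and its \textbf{coherence} is $\max_{i\ne j}|g_{ij}|/\sqrt{g_{ii}g_{jj}}$.
\end{definition}

The change of variable $x\mapsto(A^TA)^{1/2}x$ turns (\ref{prob}) into a denoising problem with arbitrary data in $\R^n$ and operator $D(A^TA)^{-1/2}$. It preserves $G$ and the active sets. We therefore take $A=I$ from now on.

\begin{definition}[Notations]
The rows of $D$ are $d_1,\dots,d_m$. We put $w_i=\|d_i\|$, $u_i=d_i/w_i$, $\rho_{ij}=\ip{u_i}{u_j}$ and $J(x)=\|Dx\|_1$. The hyperplane orthogonal to $d_i$ is $H_i$, and $P_i$ is the orthogonal projection onto it. For a matrix, $\|\cdot\|$ is the spectral norm.
\end{definition}

\begin{theorem}\label{thm:crit}
The following statements are equivalent.
\begin{enumerate}
\item[(i)] The pair is monotone.
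\item[(ii)] For every $y$ and $0<\lambda<\lambda'$, we have $\cI(\lambda')\subseteq\cI(\lambda)$.
\item[(iii)] $J(P_ix)\le J(x)$ for all $i$ and $x$.
\item[(iv)] For every $i$, and every $x$ such that $(Dx)_i$ is the only zero entry of $Dx$,
\begin{equation}\label{cond}
\Big|\sum_{j\ne i}g_{ij}\sign(Dx)_j\Big|\le g_{ii}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (ii) implies (i). If (ii) fails, some entry $(Dx^*(\lambda))_i$ vanishes at one value of $\lambda$ and not at a larger one. Let $\lambda_0$ be its last zero between them. By continuity,
\begin{equation}\label{bad}
\cI(\lambda)\supsetneq\cI(\lambda_0)\quad\text{for all $\lambda$ slightly larger than $\lambda_0$}.
\end{equation}
So (i) implies (ii).

(ii)$\Rightarrow$(iii). Let $x\in H_i$ and $q\in\partial J(x)$. For the data $x+\varepsilon q$, the optimizer at $\lambda=\varepsilon$ is $x$, so the optimizer lies in $H_i$ for all $\lambda\ge\varepsilon$. Letting $\varepsilon\to0$, the optimizer $x_\lambda$ for the data $x$ lies in $H_i$ for all $\lambda>0$. Thus $(x-x_\lambda)/\lambda\in\partial J(x_\lambda)\cap H_i$. These subgradients are bounded, and a limit point as $\lambda\to0$ belongs to $\partial J(x)\cap H_i$. Hence
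\begin{equation}\label{birk}
J(x+td_i)\ge J(x)\qquad(x\in H_i,\ t\in\R),
\end{equation}
which is a restatement of (iii).

(iii)$\Leftrightarrow$(iv). By continuity it suffices to test (\ref{birk}) at the points $x$ of (iv), which are dense in $H_i$. By convexity it suffices to test small $t$. For such $x$ and $t$,
\[
J(x+td_i)-J(x)=|t|g_{ii}+t\sum_{j\ne i}g_{ij}\sign(Dx)_j .
\]

(iii)$\Rightarrow$(ii). Fix $\lambda_0>0$, and put $x=x^*(\lambda_0)$ and $q=(y-x)/\lambda_0\in\partial J(x)$. Let $P$ project orthogonally onto the intersection of the $H_i$ that contain $x$. It is the limit of the powers of the product of the corresponding $P_i$ \cite{Halperin62}, so $J(Pz)\le J(z)$ for all $z$. The vector $p=Pq$ therefore satisfies $\ip pz\le J(z)$ for all $z$, with equality at $z=x$. That is, $p\in\partial J(x)$. For small $t>0$, the vectors $D(x-tp)$ and $Dx$ have the same signs. Consequently
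\[
\frac{y-(x-tp)}{\lambda_0+t}=\frac{\lambda_0q+tp}{\lambda_0+t}\in\partial J(x)=\partial J(x-tp).
\]
So $x^*(\lambda_0+t)=x-tp$, and (\ref{bad}) cannot occur.
\end{proof}

\begin{remark}
DD of $G$ is inequality (\ref{cond}) for all sign vectors. Monotonicity requires it only for the sign vectors that $D$ can produce.
\end{remark}

\begin{lemma}[Preservation property]\label{lem:her}
The rows of a monotone operator that lie in a given subspace $V$ form a monotone operator.
\end{lemma}
\begin{proof}
Choose $z\in V^\perp$ orthogonal to no row outside $V$. Let $(i,x)$ be as in (iv) for the smaller operator. Apply (\ref{cond}) at $x+tz$ and at $x-tz$ with $t$ large, and average the two sums. The terms of the rows outside $V$ cancel.
\end{proof}

If $J$ is invariant under the reflection in each $H_i$, then (iii) holds, because $P_i$ is the average of that reflection and the identity. In particular
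\begin{equation}\label{pair}
J(x)=\sum_{a<b}\big(|x_a-x_b|+|x_a+x_b|\big)
\end{equation}
is monotone. It has $n^2-n$ rows and coherence at most $1/2$. Adding a multiple of $\|x\|_1$ gives the OSCAR penalty \cite{Bondell08}, with $n^2$ rows and coherence $1/\sqrt2$. Likewise, any number of unit rows along equally spaced lines in $\R^2$ is monotone. A bound on $m$ thus requires coherence bounded away from one.

\section{Bound on the redundancy}\label{sec:red}
For $n\ge2$, let $M(n,\mu)$ be the largest number of rows of a monotone pair with $n$ unknowns and coherence at most $\mu$. The weights $w_i$ are unrestricted.

\begin{theorem}\label{thm:main}
There is a constant $C=C(\mu)$ such that
\begin{align}
n&\le M(n,\mu)\le Cn&&\text{if }0\le\mu<1/2,\label{lin}\\
n^2-n&\le M(n,\mu)\le n^2+Cn\sqrt{\log n}&&\text{if }1/2\le\mu<1.\label{quad}
\end{align}
\end{theorem}

\begin{theorem}\label{thm:struct}
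Let $\mu<1$ and $0<\varepsilon\le1$. There is a constant $C=C(\mu,\varepsilon)$ with the following property. Every monotone pair with $n\ge2$ and coherence at most $\mu$ admits a set $Q$ of at most $(1+\varepsilon)n$ unit vectors such that
\begin{itemize}
\item $|\ip q{q'}|\le\varepsilon$ for distinct $q,q'\in Q$;
\item all but $Cn\sqrt{\log n}$ of the normalized rows $u_j$ lie within distance $\varepsilon$ of a plane spanned by two elements of $Q$.
\end{itemize}
\end{theorem}

The lower bounds come from $D=I$ and from (\ref{pair}). For the upper bounds, we first show that (\ref{cond}) forces almost every correlated pair of rows to have a third row in its plane. Taking third rows repeatedly shows that a family of rows cannot be a sum of three independently varying parts. This is the source of the exponent $2$. It also allows us to recover the vectors of $Q$ from the rows and to count them.

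\subsection{Sums of signs and the linear regime}
\begin{lemma}\label{lem:sign}
Let $e_1,\dots,e_N$ be unit vectors in a Euclidean space, and suppose that $|\sum_ja_j\sign\ip{e_j}x|\le1$ for almost every $x$. Let $\tau<1$, and let $S$ be a set of indices with $|\ip{e_j}{e_l}|\le\tau$ for all $j\in S$ and all $l\ne j$. Then
\[
\sum_{j\in S}a_j^2\le C_\tau\sqrt{\log 2N}.
\]
If $S$ contains all the indices, $N$ can be replaced in this bound by the norm of the matrix $(\ip{e_j}{e_l}^2)$.
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

Fix a row $i$ of a monotone operator. By (\ref{cond}), the sum in the lemma is bounded by $1$ on the space $H_i$ when we take
\begin{equation}\label{ea}
e_j=\frac{P_iu_j}{\sqrt{1-\rho_{ij}^2}},\qquad a_j=\frac{g_{ij}}{g_{ii}}=\frac{w_j}{w_i}\rho_{ij}\qquad(j\ne i).
\end{equation}
We use two further elementary facts. First, if $W$ is symmetric with nonnegative entries, a diagonal similarity gives
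\begin{equation}\label{schur}
\|W\|\le\max_i\sum_jW_{ij}w_j^2/w_i^2 .
\end{equation}
Second, for any set $T$ of rows, the matrix $\sum_{j\in T}u_ju_j^T$ has trace $|T|$ and rank at most $n$, so
\begin{equation}\label{welch}
|T|^2/n\le\sum_{i,j\in T}\rho_{ij}^2 .
\end{equation}

\begin{proof}[Proof of (\ref{lin})]
For distinct $i,j,l$, the vectors (\ref{ea}) satisfy
\[
|\ip{e_j}{e_l}|=\frac{|\rho_{jl}-\rho_{ij}\rho_{il}|}{\sqrt{(1-\rho_{ij}^2)(1-\rho_{il}^2)}}\le\frac{\mu}{1-\mu}<1 .
\]
Let $B$ be the norm of $(\rho_{jl}^2)$, which is the Gram matrix of the matrices $u_ju_j^T$. Since $e_je_j^T=P_iu_ju_j^TP_i/(1-\rho_{ij}^2)$, the matrix $(\ip{e_j}{e_l}^2)$ has norm at most $B/(1-\mu^2)^2\le2B$. The last assertion of Lemma~\ref{lem:sign} and (\ref{schur}) give $B\le1+C\sqrt{\log4B}$. Hence $B$ is bounded in terms of $\mu$, and (\ref{welch}) gives $m\le Bn$.
\end{proof}

For the rest of the section, fix $\mu<1$ and put
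\[
s=\sqrt{1-\mu^2},\qquad \kappa=s^2/8,\qquad \eta=s^3/16,\qquad \delta=s^5/64 .
\]
All operators are monotone with coherence at most $\mu$. Let $\cR=\{\pm u_j\}$. Each element of $\cR$ is at distance at least $s$ from the line through any other row, and distinct elements are at least $s$ apart. An $r$-dimensional subspace therefore contains at most $(1+2/s)^r$ of them. In particular $\log m=O(n)$.

A \textbf{third row} of two nonparallel elements $X,Y\in\cR$ is an element $Z=aX+bY$ of $\cR$ with $ab\ne0$. The law of sines gives
\begin{equation}\label{ab}
s\le|a|,|b|\le1/s .
\end{equation}
Three distinct rows form a \textbf{flat triple} if their unit vectors span a parallelepiped of volume less than $\delta$. Each of them then lies within $\delta/s$ of the plane of the other two. By packing in that plane, a pair belongs to at most $C_0=C_0(\mu)$ flat triples. A pair is \textbf{flat} if it belongs to at least one.

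The squared volume spanned by $u_i,u_j,u_l$ equals $(1-\rho_{ij}^2)(1-\rho_{il}^2)(1-\ip{e_j}{e_l}^2)$. So Lemma~\ref{lem:sign} applies, with $\tau=\sqrt{1-\delta^2}$, to the set of $j$ for which $\{i,j\}$ is not flat. Let $W_{ij}=\rho_{ij}^2$ if $i\ne j$ and $\{i,j\}$ is not flat, and let $W_{ij}=0$ otherwise. Then (\ref{schur}) yields
\begin{equation}\label{W}
\|W\|\le C\sqrt{\log 2m}.
\end{equation}

\begin{lemma}\label{lem:third}
For every $t>0$ there is $C=C(\mu,t)$ such that, for each $X\in\cR$, all but $C$ of the $Y\in\cR$ with $|\ip XY|\ge t$ have a third row with $X$.
\end{lemma}
\begin{proof}
Let $X=\pm u_i$. Call $j\ne i$ exceptional if $|\rho_{ij}|\ge t$ and the plane of $d_i,d_j$ contains no other row. Lemma~\ref{lem:her}, applied to this plane, gives $|g_{ij}|\le g_{jj}$. Hence $w_j\ge tw_i$ and $|a_j|\ge t^2$.

Choose a maximal set $T$ of exceptional indices such that $d_i$ and the $d_j$, $j\in T$, are independent. Their span contains every exceptional row, so it suffices to bound $|T|$.

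Suppose that $j\in T$, that $\{i,j,l\}$ is a flat triple, and that $d_l$ lies in this span. Since $d_l$ is not in the plane of $d_i,d_j$, its expansion involves some $d_k$ with $k\in T\setminus\{j\}$. Choose one such $k$ and draw an arc from $j$ to $k$. The resulting digraph on $T$ has outdegrees at most $C_0$. It therefore has an independent set $S$ with $|S|\ge|T|/(2C_0+1)$.

Now keep only the rows in the span of $d_i$ and the $d_j$, $j\in S$. They form a monotone operator with at most $(1+2/s)^{|S|+1}$ rows. In this operator no pair $\{i,j\}$ with $j\in S$ is flat, since that would give an arc inside $S$. Lemma~\ref{lem:sign} gives $t^4|S|\le C\sqrt{|S|+1}$. This bounds $|S|$, and hence $|T|$.
\end{proof}

\subsection{Additive families of rows}
From here on we consider a sequence of operators, indexed by $\nu\to\infty$, with the same bound $\mu$ on the coherence. All sets and vectors depend on $\nu$. The symbols $o(1)$ and $O(1)$ refer to this limit, and $C$ denotes positive numbers independent of $\nu$. The lemmas below hold along every subsequence and for every choice of the objects involved. Their estimates are therefore uniform over these choices, as one sees by making the worst choice for each $\nu$.

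\begin{definition}
A \textbf{box} of order $r$ is a product of $r$ finite sets whose sizes tend to infinity. A \textbf{grid} of order $r$ is a map $Z$ from such a box to $\cR$ with two properties:
\begin{itemize}
\item $Z(j)\ne Z(j')$ whenever $j$ and $j'$ differ in exactly one coordinate;
\item $Z(j)=v_1(j_1)+\dots+v_r(j_r)+o(1)$ uniformly in $j$, for some vector-valued functions $v_1,\dots,v_r$.
\end{itemize}
Its \textbf{mean} is the average of $Z$ over the box.
\end{definition}

We use the box theorem of Erd\H{o}s \cite{Erdos64}: given $r$, $T$ and $\gamma>0$, every subset of density at least $\gamma$ in a product of $r$ sufficiently large finite sets contains a product of $r$ sets of size $T$.

\begin{lemma}\label{lem:prod}
Let $X$ and $Y$ be grids of orders $r$ and $r'$ whose means have inner product bounded below by a positive constant. Then on some sub-box of the product of their boxes there is a grid of order $r+r'$ of the form
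\[
Z(j,k)=aX(j)+bY(k)+o(1),
\]
where $a,b$ satisfy (\ref{ab}) and do not depend on $(j,k)$.
\end{lemma}
\begin{proof}
Let the inner product of the means be at least $2t$. Then $\ip{X(j)}{Y(k)}\ge t$ for a fraction at least $t$ of the pairs $(j,k)$. A grid takes each value on a fraction $o(1)$ of its box. So by Lemma~\ref{lem:third}, a fraction at least $t-o(1)$ of the pairs have a third row $Z(j,k)$.

Divide the range (\ref{ab}) of the coefficients into squares of side $h$. For fixed $h$ and $T$ and large $\nu$, the box theorem gives a sub-box of side $T$ on which all coefficients lie in one square. Let $h\to0$ and $T\to\infty$ slowly enough. Then $Z$ has the stated form, and is additive up to $o(1)$. Changing one coordinate moves $Z$ by at least $s^2-o(1)$, so $Z$ is a grid.
\end{proof}

\begin{lemma}\label{lem:grid}
There is no grid of order $r\ge3$, and every grid of order $2$ has mean $o(1)$.
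\end{lemma}
\begin{proof}
In a grid of order $r$, pick two values, called $1$ and $2$, of each coordinate. Then $\|v_k(1)-v_k(2)\|\ge s-o(1)$ for each $k$. Choosing the coordinates independently and uniformly from $\{1,2\}$ gives
\[
1+o(1)=\mathbb E\Big\|\sum_kv_k(j_k)\Big\|^2\ge\frac14\sum_k\|v_k(1)-v_k(2)\|^2 .
\]
Hence $r\le4/s^2$.

Let $r\ge3$. The slices $j_1=1$ and $j_1=2$ are grids of order $r-1$ whose means are at least $s-o(1)$ apart. One of these means has norm at least $s/2-o(1)$. Lemma~\ref{lem:prod}, applied to two copies of that slice, gives a grid of order $2r-2>r$. Finitely many repetitions contradict the bound on the order.

Finally, if the mean of a grid of order $2$ stayed away from zero along a subsequence, Lemma~\ref{lem:prod} would give a grid of order $4$.
\end{proof}

\subsection{Recovery of the coordinate directions}
In example (\ref{pair}), the normalized rows that compute $x_1-x_b$, $b=2,\dots,n$, are equiangular, and their mean points almost along the first coordinate axis. We use such families to find the axes in general.

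\begin{definition}
A \textbf{bundle} is a set $F\subset\cR$ such that $|F|\to\infty$, the inner products of distinct members all agree up to $o(1)$, and the mean $c$ of $F$ stays away from zero. Its \textbf{axis} is $c/\|c\|$ and its \textbf{slope} is $\ell=\|c\|/\sqrt{1-\|c\|^2}$.
\end{definition}

Expanding inner products of means shows that the common inner product is $\|c\|^2+o(1)$. It also shows that every subset of $F$ whose size tends to infinity has mean $c+o(1)$. Consequently, for a unit vector $v$ and fixed $t>0$,
\begin{equation}\label{conc}
|\ip{Y-c}v|<t\quad\text{for all but $O(1)$ members $Y$ of $F$}.
\end{equation}
Since $\|c\|^2\le\mu+o(1)$ and $1-\mu\ge s^2/2$, every slope satisfies
\begin{equation}\label{slope}
1+\ell^2\le2/s^2+o(1).
\end{equation}
By Ramsey's theorem, any subset of $\{Y\in\cR:\ip Yv\ge t\}$ whose size tends to infinity contains a bundle.

\begin{lemma}\label{lem:bundle}
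Let $F$ be a bundle with mean $c$, axis $q$ and slope $\ell$. Let $v\perp q$ be a unit vector, and fix $t>0$.
\begin{enumerate}
\item[(a)] The axis $q'$ of any bundle satisfies $\min(|\ip q{q'}|,\,1-|\ip q{q'}|)=o(1)$.
\item[(b)] Only $O(1)$ elements $Y\in\cR$ have both $|\ip Yq|\ge t$ and $|\ip Yv|\ge t$.
\item[(c)] If $X=q\cos\theta+v\sin\theta\in\cR$ with $\cos\theta,\sin\theta\ge t$, then some bundle has axis $v+o(1)$ and slope $\ell\tan\theta+o(1)$.
\item[(d)] If in addition $X'=q\cos\theta'\pm v\sin\theta'+o(1)\in\cR$ with $\cos\theta',\sin\theta'\ge t$, then $\theta'=\theta+o(1)$.
\item[(e)] If $\|c\|\ge\kappa$, then for large $\nu$ no $X\in\cR$ has $t\le|\ip Xq|<\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Otherwise, after passing to a subsequence and possibly negating the second bundle, $\ip q{q'}$ stays in a compact subset of $(0,1)$. Let $c'$ be the mean of the second bundle. Bundles are grids of order $1$, so Lemma~\ref{lem:prod} gives a grid of order $2$ with mean $ac+bc'+o(1)$. The component of this mean orthogonal to $q'$ stays away from zero. This contradicts Lemma~\ref{lem:grid}.

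(b) Otherwise fix the two signs and extract a bundle from these elements. Its mean has components of size at least $t$ along both $q$ and $v$, contrary to (a).

(c) By (\ref{conc}) and Lemma~\ref{lem:third}, all but $O(1)$ members $Y$ of $F$ have a third row $Z$ with $X$. Choose its sign so that the coefficient of $X$ is positive. Pass to a subset of $F$, of size tending to infinity, on which the two coefficients and $\ip XY$ are constant up to $o(1)$. There $Z=aX+bY+o(1)$ and $\ip XY=\ip Xc+o(1)$.

These $Z$ are distinct, their mutual inner products agree up to $o(1)$, and their mean is
\[
c'=(a\cos\theta+b\|c\|)\,q+(a\sin\theta)\,v+o(1).
\]
They form a bundle because $a\sin\theta\ge st$. By (a), $a\cos\theta+b\|c\|=o(1)$. So the axis is $v+o(1)$, and $\|c'\|=|b|\,\|c\|\tan\theta+o(1)$. Averaging $\|Z-c'\|^2=b^2\|Y-c\|^2+o(1)$ gives $1-\|c'\|^2=b^2(1-\|c\|^2)+o(1)$. The formula for the slope follows.

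(d) Otherwise, by symmetry, we may assume that $\tan\theta/\tan\theta'$ stays above a constant larger than $1$ along a subsequence. Apply (c) to $X$, and then to the new bundle and $\pm X'$. After a change of sign if needed, we obtain a bundle with axis $q+o(1)$ and slope $\ell\tan\theta/\tan\theta'+o(1)$. A fixed number of repetitions contradicts (\ref{slope}).

(e) Suppose such an $X$ exists along a subsequence, and apply (c) to $\pm X$ with $\cos\theta=|\ip Xq|$. Since $\ell\ge\kappa$, inequality (\ref{slope}) for the new bundle gives
\[
\kappa^2/\cos^2\theta\le1+\ell^2\tan^2\theta\le2/s^2+o(1).
\]
Thus $\cos\theta\ge\sqrt2\,\eta-o(1)$, a contradiction.
\end{proof}

\subsection{Proof of the quadratic bound and of Theorem~\ref{thm:struct}}
If either statement fails, there is a sequence of operators whose $\nu$-th member violates it with constant $\nu$. Then $m\to\infty$. We show that along any sequence with $m\to\infty$, both statements hold for large $\nu$ with a constant independent of $\nu$. For (\ref{quad}), take $\varepsilon=1$ below.

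\emph{Step 1: hubs and stars.}
Let $\Lambda_0=(\log m)^{1/4}$. By Ramsey's theorem we can choose $L\to\infty$ such that every set of at least $\Lambda_0$ unit vectors contains $L$ whose mutual inner products lie in an interval of length $1/L$. Call such an $L$-element subset of $\cR$ a \emph{standard bundle} if its mean has norm at least $\kappa$.

By Lemma~\ref{lem:bundle}(a), for large $\nu$ the axes of the standard bundles fall into classes. Axes in one class agree up to sign and $o(1)$, and axes in different classes have inner product $o(1)$. Choose one axis from each class and call it a \emph{hub}. For a hub $q$, define its \emph{star} and its size by
\[
S_q=\{Y\in\cR:\ip Yq\ge\eta\},\qquad k_q=|S_q|,
\]
and write $\pm S_q=S_q\cup(-S_q)$. We record three properties.
\begin{itemize}
\item By Lemma~\ref{lem:bundle}(e), $\ip Yq=o(1)$ for $Y\notin\pm S_q$.
\item By (\ref{conc}) and $\kappa\ge2\eta$, all but $O(1)$ members of a standard bundle lie in $\pm S_q$, where $q$ is the hub of its class. In particular $k_q\to\infty$.
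\item Each $Y$ lies in $O(1)$ of the sets $\pm S_q$. Indeed, lying in $r$ of them implies $(r\eta)^2\le r+r^2o(1)$.
\end{itemize}

\emph{Step 2: passing from one star to another.}
Fix $t>0$. Let $X=q\cos\theta+v\sin\theta\in S_q$, where $v\perp q$ is a unit vector and $\sin\theta\ge t$. We claim that
\begin{equation}\label{move}
\Card\{Z\in\cR:\ip Zv\ge st/2\}\ge k_q/C .
\end{equation}
By Lemma~\ref{lem:bundle}(b), all but $O(1)$ elements $Y\in S_q$ have $|\ip Yv|\le\frac12\min(\eta^2,s^2t)$. For these, $\ip XY\ge\eta^2/2$. All but $O(1)$ of them therefore have a third row $Z=aX+bY$ with $a>0$, and (\ref{ab}) gives $\ip Zv\ge st/2$. Each $Z$ arises from $O(1)$ elements $Y$, since $Y$ lies in the plane of $X$ and $Z$. This proves (\ref{move}).

\emph{Step 3: degrees.}
Let $\Delta_X=\Card\{Y\in\cR:\ip XY\ge s/4\}$. Suppose $X,Y,Z$ is a flat triple. The projection $X'$ of $X$ onto the plane of $Y,Z$ has norm at least $1/2$, and
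\[
\ip XY^2+\ip XZ^2\ge(1-\mu)\|X'\|^2\ge s^2/8 .
\]
So $X$ has inner product at least $s/4$ with one of $\pm Y,\pm Z$. It follows that
\begin{equation}\label{flatdeg}
\text{$X$ belongs to at most $C\Delta_X$ flat pairs.}
\end{equation}

Suppose next that $\Delta_X\ge2\Lambda_0$. Removing standard bundles one at a time, we cover at least half of the set counted by $\Delta_X$ with disjoint standard bundles. The hub $p$ of each satisfies $|\ip Xp|\ge s/4-o(1)$, so $X\in\pm S_p$. Only $O(1)$ hubs can occur. Therefore
\begin{equation}\label{big}
\Delta_X\ge2\Lambda_0\ \Longrightarrow\ X\in\pm S_p\text{ for some hub $p$ with }k_p\ge\Delta_X/C .
\end{equation}

We deduce that
\begin{equation}\label{comp}
X\in S_q\text{ and }k_q\ge\Lambda_0\ \Longrightarrow\ \Delta_X\le Ck_q .
\end{equation}
This is clear if $\Delta_X<2\Lambda_0$, or if $p=q$ in (\ref{big}). Otherwise write $\pm X=p\cos\theta+v\sin\theta\in S_p$ as in Step~2. Then $|\ip vq|\sin\theta\ge\eta-o(1)$. Parts (c) and (a) of Lemma~\ref{lem:bundle} give $v=\pm q+o(1)$. Apply (\ref{move}) to the hub $p$ with $t=\eta/2$. The elements it counts have inner products with $q$ that stay away from zero, so they lie in $\pm S_q$. Hence $k_q\ge k_p/C$, which proves (\ref{comp}).

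\emph{Step 4: flat pairs between stars.}
For distinct hubs $q,q'$, let $t_{qq'}$ count the pairs $(X,Y)\in S_q\times S_{q'}$ that are flat or parallel. We claim that
\begin{equation}\label{tqq}
t_{qq'}\le C(k_q+k_{q'}).
\end{equation}
The set $E=(\pm S_q)\cap(\pm S_{q'})$ has $O(1)$ elements by Lemma~\ref{lem:bundle}(b). So $O(k_q+k_{q'})$ pairs have a member in $E$, and these include the parallel pairs.

For any other flat pair, $\ip X{q'}$ and $\ip Yq$ are $o(1)$. Let $Z$ complete the pair to a flat triple. Then $Z$ is within $\delta/s$ of its projection $aX+bY$ onto their plane, and $s/2\le|a|,|b|\le1/s$. Both $|\ip Zq|$ and $|\ip Z{q'}|$ are at least
\[
s\eta/2-\delta/s-o(1)=s\eta/4-o(1).
\]
Thus $Z\in E$. Given $X$ and $Z$, there are $O(1)$ choices for $Y$. This proves (\ref{tqq}).

\emph{Step 5: the number of large hubs.}
Let $\Lambda=C_1\sqrt{\log m}$, where $C_1\ge1$ is chosen below, and let $Q$ be the set of hubs with $k_q\ge\Lambda$. Let $z_q$ be the mean of $S_q$, so that $\|z_q\|\ge\eta$. For distinct $q,q'\in Q$, write
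\[
\ip{z_q}{z_{q'}}=\frac1{k_qk_{q'}}\sum_{X\in S_q}\sum_{Y\in S_{q'}}\ip XY=\alpha_{qq'}+\beta_{qq'},
\]
where $\alpha_{qq'}$ collects the flat or parallel pairs and $\beta_{qq'}$ the others. By (\ref{tqq}),
\[
\alpha_{qq'}^2\le Ct_{qq'}\frac{k_q+k_{q'}}{k_q^2k_{q'}^2}\le Ct_{qq'}\big(k_q^{-3}+k_{q'}^{-3}\big).
\]
By (\ref{flatdeg}), (\ref{comp}) and the last property in Step~1, $\sum_{q'}t_{qq'}\le Ck_q^2$. Hence $\sum\alpha_{qq'}^2\le C\sum_{q\in Q}1/k_q$.

Let $\omega_j$ be the sum of $1/k_q$ over the $q\in Q$ with $u_j\in\pm S_q$. Each such sum has $O(1)$ terms, so $\|\omega\|^2\le C\sum_{q\in Q}1/k_q$. The Cauchy--Schwarz inequality and (\ref{W}) give
\[
\sum\beta_{qq'}^2\le\omega^TW\omega\le C\sqrt{\log m}\,\sum_{q\in Q}1/k_q .
\]
The Gram matrix of the vectors $z_q/\|z_q\|$ has rank at most $n$. Its off-diagonal part thus has the eigenvalue $-1$ at least $|Q|-n$ times, and so has squared Frobenius norm at least $|Q|-n$. We conclude that
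\begin{equation}\label{rank}
|Q|\le n+C_2\sqrt{\log m}\,\sum_{q\in Q}\frac1{k_q},
\end{equation}
with $C_2\ge1$ independent of $C_1$. Take $C_1=2C_2/\varepsilon$. Then $|Q|\le n+\varepsilon|Q|/2$, so $|Q|\le(1+\varepsilon)n$.

\emph{Step 6: counting the rows.}
Let $C_3$ be a large constant. Apply (\ref{welch}) to the rows with $\Delta_X<C_3\Lambda$. By (\ref{W}) and (\ref{flatdeg}), their number is at most
\[
n\big(1+CC_3\Lambda+\|W\|\big)=O\big(n\sqrt{\log m}\big).
\]

By (\ref{big}), every other row has the form $\pm X=p\cos\theta+v\sin\theta\in S_p$ with $k_p\ge C_3\Lambda/C$. For $C_3$ large, $p\in Q$. By separation, at most one row for each $p$ has $\sin\theta<s/4$. This accounts for at most $2n$ rows.

If $\sin\theta\ge s/4$, then (\ref{move}) gives at least $k_p/C$ elements with $\ip Zv\ge\kappa$. They contain a standard bundle, whose axis has inner product at least $\kappa$ with $v$. By parts (c) and (a) of Lemma~\ref{lem:bundle}, $v=\pm q+o(1)$ for a hub $q\ne p$. Moreover $k_q\ge k_p/C$, so $q\in Q$ when $C_3$ is large. We say that the row \emph{joins} $p$ and $q$. It lies in $\pm S_p$, in $\pm S_q$, and within $o(1)$ of the plane of $p$ and $q$. By Lemma~\ref{lem:bundle}(d) and separation, at most two rows join a given pair of hubs.

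Split $Q$ into $Q_1=\{q\in Q:k_q\ge n/2\}$ and its complement $Q_2$. Using $|Q_1|\le2n$ in (\ref{rank}) gives
\[
|Q_1|+\tfrac12|Q_2|\le n',\qquad\text{where } n'=n+4C_2\sqrt{\log m}.
\]
The number of rows that join two hubs is therefore at most
\[
|Q_1|^2+\tfrac n2|Q_2|\le n'\big(|Q_1|+\tfrac12|Q_2|\big)\le n'^2 .
\]
Since $\log m=O(n)$, we obtain $m\le n^2+O(n\sqrt{\log m})=O(n^2)$. Hence $\log m=O(\log n)$, and (\ref{quad}) follows. Only $O(n\sqrt{\log n})$ rows fail to join two elements of $Q$, which proves Theorem~\ref{thm:struct}. \hfill$\square$

\section{Connection with other conditions}\label{sec:conn}
\subsection{Connection with Duan \emph{et al.}'s condition}
If $D$ has full row rank, every sign vector occurs in (\ref{cond}). Theorem~\ref{thm:crit} then says that the pair is monotone exactly when $D(A^TA)^{-1}D^T$ is DD. This contains both sufficient conditions of \cite{Duan11} together with their converses. For $D=I$, a necessary and sufficient condition for monotone coefficient profiles, of positive cone type, was already known \cite{Efron04,Hastie07}.

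The proof in \cite{Duan11} rests on the preservation of DD under Schur complements. In our proof that role is played by the passage from the projections $P_i$ to their limit $P$, which does not need independent rows.

\subsection{Connection with Burger \emph{et al.}'s condition}
\paragraph*{Condition MINSUB \cite{Burger16}} For every $x$, the element $p$ of least norm in $\partial J(x)$ satisfies $\ip p{p-q}=0$ for all $q\in\partial J(x)$.

For polyhedral seminorms, this condition makes the denoising path equal to the gradient flow \cite{Burger16}. It holds exactly when each such $p$ is a nonlinear eigenvector, that is, $p\in\partial J(p)$ \cite[Props.~3.6 and~3.7]{Bungert21}.

For $J=\|D\cdot\|_1$ it is equivalent to monotonicity. Indeed, under (iii) the subgradient $p=Pq$ in the proof of Theorem~\ref{thm:crit} is orthogonal to all differences of subgradients at $x$, so MINSUB holds. Conversely, for $x\in H_i$ the set $\partial J(x)$ contains a segment parallel to $d_i$. MINSUB then gives $p\perp d_i$, which implies (\ref{birk}). Theorems~\ref{thm:main} and~\ref{thm:struct} therefore also apply to every analysis $\ell_1$ functional whose least-norm subgradients are all eigenvectors.

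\subsection{Connection with geometric conditions}
MINSUB says that each face of the zonotope $\partial J(0)$ contains the point of its affine hull nearest to the origin. This is a non-strict form of being perfectly centered \cite{Fukuda07}. When all the sums in (\ref{cond}) vanish, the vertices lie on a sphere, and one obtains the inscribed zonotopes of Manecke and Sanyal \cite{Manecke22}.

Cameron \emph{et al.} \cite{Cameron76} showed that systems of lines at angles $60^\circ$ and $90^\circ$ come from root systems if every pair at $60^\circ$ has a third line in its plane. Theorem~\ref{thm:struct} is a coarse analogue in which the angles and weights are arbitrary and the closure property has exceptions. A similar jump from linear to quadratic size, also caused by complete graphs, occurs for minor-closed classes of matroids \cite{Geelen09}. We use none of these results.

Two of our techniques have precedents. Testing against high-order harmonics, as in Lemma~\ref{lem:sign}, is familiar from lower bounds for approximation by zonotopes \cite{BLM89}. Extracting a large equiangular family by Ramsey's theorem and using its mean is familiar from work on equiangular lines \cite{Balla18}.

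\section{Condition for total variation denoising}\label{sec:tv}
Let $A=I$ and $J(x)=\sum_{a<b}w_{ab}|x_a-x_b|$, where $w_{ab}=w_{ba}\ge0$ now denotes the weight of an edge.

\begin{theorem}\label{thm:tv}
The TV path is monotone for all data if and only if
\begin{equation}\label{graph}
\sum_{c\ne a,b}|w_{ac}-w_{bc}|\le2w_{ab}\qquad\text{whenever }w_{ab}>0 .
\end{equation}
\end{theorem}
\begin{proof}
For the row of the edge $ab$ we have $g_{ii}=2w_{ab}^2$. At a point with $x_a=x_b$, the sum in (\ref{cond}) equals
\[
w_{ab}\sum_{c\ne a,b}(w_{ac}-w_{bc})\sign(x_a-x_c).
\]
These signs can be prescribed independently while all other differences stay nonzero.
\end{proof}

\begin{remark}
With unit weights, (\ref{graph}) says that at most two other vertices are adjacent to exactly one end of any given edge. This covers both the chain \cite{Friedman07,Duan11} and the complete graph \cite{Hocking11}. A sufficient condition for general submodular penalties is given in \cite{Bach11}.

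In a triangle-free graph, summing (\ref{graph}) over the edges gives $\sum_{ab}w_{ab}(\deg a+\deg b-4)\le0$. Hence no choice of positive weights makes the $N\times N$ grid monotone for $N\ge3$.
\end{remark}

\section{Conclusion}\label{sec:concl}
Monotonicity of the analysis $\ell_1$ path for all data is equivalent to diagonal dominance over the sign patterns that the operator can produce. Below coherence $1/2$, this permits only bounded redundancy. For any fixed coherence bound in $[1/2,1)$ it permits $(1+o(1))n^2$ rows, and all but $O(n\sqrt{\log n})$ of them must be approximately pairwise. Penalties such as OSCAR are thus asymptotically the largest monotone ones.

Our argument does not give explicit constants, and Theorem~\ref{thm:struct} describes the rows only approximately. We do not know whether $M(n,\mu)=n^2$ for fixed $\mu\in[1/\sqrt2,1)$ and all large $n$.

\appendix[Proof of Lemma~\ref{lem:sign}]
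Let $f(x)=\sum_ja_j\sign\ip{e_j}x$. Merge the terms whose vectors $e_l$ are parallel. This does not affect the indices in $S$. Crossing the single hyperplane $e_l^\perp$ now changes $f$ by $\pm2a_l$, so $|a_l|\le1$ for all $l$. Put $\sigma^2=\sum_{j\in S}a_j^2$. We may assume that $\sigma\ge1$.

Expand $\sign=\sum_kc_kh_k$ in the orthonormal Hermite polynomials. Standard jointly Gaussian variables $\xi,\xi'$ with correlation $t$ satisfy $\mathbb E\,h_k(\xi)h_{k'}(\xi')=t^k$ if $k=k'$, and the expectation is $0$ otherwise. They also satisfy $\mathbb E\sign\xi\,\sign\xi'=\frac2\pi\arcsin t$. So the $c_k^2$ are the Taylor coefficients of $\frac2\pi\arcsin t$, which have order $k^{-3/2}$ for odd $k$.

For an integer $K\ge2$, let
\[
\varphi=\sum_{k\ge K}c_kh_k,\qquad \Phi(t)=\sum_{k\ge K}c_k^2t^k .
\]
Then $\Phi(1)\ge c/\sqrt K$ for an absolute constant $c>0$, and
\[
\mathbb E\,\varphi(\xi)\sign\xi'=\mathbb E\,\varphi(\xi)\varphi(\xi')=\Phi(t),\qquad|\Phi(t)|\le\Phi(1)|t|^K .
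\]

Let $x$ be a standard Gaussian vector, and define
\[
g(x)=\sum_{j\in S}a_j\varphi(\ip{e_j}x),\qquad
r=\sum_{j\in S}\sum_{l\ne j}|a_j|\,|a_l|\,|\ip{e_j}{e_l}|^K .
\]
Since $r\le N^2\tau^K$, we can ensure $r\le\sigma^2/2$ with $K=O_\tau(\log2N)$. If $S$ contains all the indices and $B$ is the norm of $(\ip{e_j}{e_l}^2)$, then $r\le\tau^{K-2}B\sigma^2$, so $K=O_\tau(\log2B)$ suffices. In both cases
\[
\mathbb E\,fg\ge\Phi(1)(\sigma^2-r)\ge\tfrac12\Phi(1)\sigma^2,\qquad
\mathbb E\,g^2\le\Phi(1)(\sigma^2+r)\le\tfrac32\Phi(1)\sigma^2 .
\]
As $|f|\le1$, the Cauchy--Schwarz inequality gives $\sigma^2\le6/\Phi(1)\le6\sqrt K/c$. \hfill$\square$

\end{document}
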